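# Beating the random search formula: optimal search for a target with uncertain position and velocity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control; Search theory; Uncertain parameters; Convex relaxation; Geometry of numbers

## Abstract

This paper studies the optimal control of $N$ Dubins vehicles that search a flat two-dimensional torus for a slower target with unknown initial position and unknown constant velocity. The sensors have range of order $\varepsilon$, and $N\varepsilon$ is small, so the fleet cannot form a barrier. Let $E$ denote the mean cumulative detection rate. For every continuous prior density and every continuous, sufficiently decaying detection profile, we prove that the optimal probability of non-detection is $\exp(-(1+o(1))E)$ as $N\to\infty$, $E\to\infty$ and $N\varepsilon\to0$. Feasible trajectories therefore attain the exponent of infinitely divisible search effort, which for strong sensors exceeds the exponent in Koopman's random search formula by an arbitrarily large factor. For fixed $E$ and a uniformly distributed initial position, we show that a positive gap remains. For definite-range sensors, the same construction gives a non-detection probability of at most $\min(N,c)^{-c/C}$ when $N$ and the coverage $c$ are large. Given enough time, $\varepsilon^{-\alpha}$ vehicles, $0<\alpha<1$, can find every such target with total track length of order $1/\varepsilon$, the order already needed for a stationary target.

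## 1. Introduction

Search for a moving target is a principal application of optimal control with uncertain parameters. If the target's path is determined by a random parameter, the probability of missing it is an integral over the parameter space of a functional of the searchers' trajectories. Phelps, Gong, Royset, Walton, and Kaminer (2014) proved that quadrature in the parameter approximates such problems consistently. They applied the method to a Dubins vehicle carrying a sonar. Consistency does not tell us how small the optimal cost is, or how much a fleet gains by coordination. We answer these questions asymptotically for the basic conditionally deterministic target, one that holds an unknown course and speed.

Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ and $\gamma(\theta)=(\cos\theta,\sin\theta)$. The parameter is $\omega=(a,v)\in\Omega=\mathbb T^2\times\{|v|\le\bar v\}$, and the target is at $a+tv$ at time $t$.

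**Problem S.** Determine controls $u_1,\dots,u_N$ on $[0,T]$ that minimize

$$J=\int_\Omega e^{-z(\omega)}p(\omega)\,d\omega,\qquad z(a,v)=\sum_{i=1}^N\int_0^T r_\varepsilon\big(a+tv-x_i(t)\big)\,dt,$$

subject to given initial states and

$$\dot x_i=\gamma(\theta_i),\qquad \dot\theta_i=u_i,\qquad |u_i|\le\bar u .$$

Here $x_i(t)\in\mathbb T^2$, the constant $\bar u$ is positive, and the detection rate is

$$r_\varepsilon(y)=\frac1\varepsilon\sum_{n\in\mathbb Z^2}k\Big(\frac{y+n}{\varepsilon}\Big).$$

This scaling describes a fixed sensor with profile $k$ in a periodic region of side $1/\varepsilon$. There are no collision constraints. We call a choice of controls a *plan*, call $z(\omega)$ the *exposure* of the target, and write $J^*$ for the infimum of $J$.

Put $\kappa=\int_{\mathbb R^2}k$. For every plan and every $v$, the average of $z$ over $a$ equals

$$E=\kappa\,\varepsilon NT. \tag{1}$$

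If $p$ does not depend on $a$, Jensen's inequality gives $J\ge e^{-E}$. Equality would hold if the effort could be spread evenly over the torus at every instant. Thus $e^{-E}$ is the value of the convex relaxation in which effort is infinitely divisible. Such relaxations underlie much of search theory (Brown, 1980; Stone, 1977; Stone, Royset, & Washburn, 2016).

A sparse fleet cannot spread its effort in this way. A target meets the vehicles in isolated passes, and the probability of detection on one pass is at most one, however strong the sensor. The random search formula of Koopman (1956) treats the passes as independent. It predicts $J\approx\exp(-W\varepsilon NT)$, where $\varepsilon W$ is the sweep width multiplied by the relative speed. If $k$ is supported in the unit disc and $\bar v<1$, then $W\le4$, whereas $\kappa$ can be arbitrarily large. The classical ways to avoid random overlap are parallel sweeps, which use knowledge of the target's motion, and barriers, which need on the order of $1/\varepsilon$ vehicles. Neither is available when the velocity is unknown and $N\varepsilon$ is small.

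Later work on control with uncertain parameters has concentrated on the discretization error (Aronna, Machado, & Sierra Fonseca, 2026; Melnikov & Milz, 2024; Phelps, Royset, & Gong, 2016). Algorithms for path-constrained search are given by Lejeune, Royset, and Ma (2023) and by Chakraborty et al. (2024). Ivić et al. (2020) steer vehicles toward Koopman's optimal effort density and note that trajectories may be unable to realize it. For one vehicle on a straight course, the detection time is a free path in the periodic Lorentz gas. Its limiting tail decays only like the reciprocal of time (Boca & Zaharescu, 2007; Bourgain, Golse, & Wennberg, 1998). Superposing several lattices raises the power (Marklof & Strömbergsson, 2014). To our knowledge, the optimal exponent in Problem S has not been determined, and no plan was known to improve on Koopman's exponent by an unbounded factor in this regime.

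In this paper we show that the optimal exponent for a large sparse fleet is that of the convex relaxation. The plans do not remove the fluctuations of $z$. They make the fluctuations almost entirely one-sided. Short lines of vehicles are placed at the rational points of the torus, and the lines with denominator $m$ are given length and lifetime proportional to $1/m$. The encounters with any target then form half of a lattice that *contains the origin*. A weighted count of the points of such a lattice can greatly exceed its mean, but cannot fall far below it.

Section 2 develops this construction. Section 3 proves that $-\log J^*/E\to1$ as $N\to\infty$, $E\to\infty$ and $N\varepsilon\to0$. Section 4 shows that at fixed $E$ the relaxation has a positive gap. Section 5 applies the construction to definite-range sensors. All the results are asymptotic, and they use both the periodicity of the region and the constancy of the target's velocity.

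## 2. Construction of search plans for Problem S

The following conditions are assumed.

**Assumption 1.** The speed bound satisfies $0<\bar v<1$, and $p$ is a continuous probability density on $\Omega$. We write $\sigma_0=1-\bar v$.

**Assumption 2.** The profile $k:\mathbb R^2\to[0,\infty)$ is continuous and not identically zero, and $k(y)=O(|y|^{-3})$ as $|y|\to\infty$.

The Poisson scan model used by Phelps et al. (2014) satisfies Assumption 2.

Our plans are assembled from *legs*. A leg is a motion $t\mapsto x+t\gamma(\theta)$ on a time interval $[t',t'']$. Put $\tau=1+6\pi/\bar u$, and call $[t'-\tau,t'']$ the *extended interval* of the leg.

**Lemma 1.** *A finite family of legs with time intervals in $[\tau,T]$ can be flown by $N$ vehicles, from any initial states, provided that no instant belongs to more than $N$ extended intervals.*

**Proof.** Any two states are joined by a left turn of radius $1/\bar u$, a straight segment, and another such turn (Dubins, 1957). On the torus the segment can be taken shorter than $1$, so the path has length at most $1+4\pi/\bar u$. Appending one full circle of circumference at least $2\pi/\bar u$ makes the length exactly $\tau$.

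Now take the legs in order of their starting times. When an extended interval begins, at most $N-1$ vehicles are committed to other extended intervals. A free vehicle can be sent to the start of the leg. $\square$

We next describe the geometry of a *formation*. It has a central time $t_0$, a heading $\theta$, and three size parameters: an integer $M\ge2$, a duration $D$, and a length $\ell$. Write $\gamma=\gamma(\theta)$, and let $\gamma^\perp$ be its rotation by a right angle.

For $1\le m<M$, level $m$ of the formation consists of $m^2$ lines of vehicles. The lines are parallel to $\gamma^\perp$ and are centered at the moving points

$$t\gamma+\frac nm,\qquad n\in\{0,\dots,m-1\}^2 .$$

They have length of order $\ell/m$ and are staffed for a time of order $D/m$ around $t_0$. The exact staffing is specified in Sections 3 and 5.

Fix a target $(a,v)$ and a lift of $a$ to $\mathbb R^2$. Put

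$$w=v-\gamma,\qquad \sigma=-w\cdot\gamma=1-v\cdot\gamma\ge\sigma_0,\qquad a_0=a+t_0w .$$

For $(m,n)\in\mathbb Z\times\mathbb Z^2$, define real numbers $s$ and $\xi$ by

$$m\,a_0+s\,w=n+\xi\,\gamma^\perp. \tag{2}$$

The map $(m,n)\mapsto(m,s,\xi)$ is linear, and $|\det(w,\gamma^\perp)|=\sigma$. Its image is therefore a lattice $\Lambda\subset\mathbb R^3$ of covolume $1/\sigma$. If $m\ge1$, division of (2) by $m$ shows that

$$a+tv=t\gamma+\frac nm+\frac\xi m\,\gamma^\perp\qquad\text{at the time } t=t_0+\frac sm. \tag{3}$$

Thus the point $(m,s,\xi)$ records the time and the offset at which the target crosses a line of level $m$.

Points with $m=0$ correspond to no vehicle, and we need to exclude them. We call $\theta$ *$(D,\ell)$-resonant for $v$* if

$$|s(v-\gamma(\theta))-n|\le\ell\quad\text{for some } |s|\le D \text{ and some } n\in\mathbb Z^2\setminus\{0\}.$$

This condition involves neither $a$ nor $t_0$. Let $\chi(x)=\max(1-|x|,0)$ and

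$$\Psi(m,s,\xi)=\chi(m/M)\,\chi(s/D)\,\chi(\xi/\ell).$$

The next lemma uses the argument by which Siegel (1935) proved Minkowski's convex body theorem.

**Lemma 2.** *If $\theta$ is not $(D,\ell)$-resonant for $v$, then for every $a$ and $t_0$,*

$$\sum_{(m,s,\xi)\in\Lambda,\ m\ge1}\Psi(m,s,\xi)\ \ge\ \frac{\sigma MD\ell-1}{2}.$$

**Proof.** Let $Q=[0,M]\times[0,D]\times[0,\ell]$ and $g(y)=\sum_{\lambda\in\Lambda}1_Q(y+\lambda)$. Integration over a fundamental domain of $\Lambda$ gives

$$\int g=|Q|,\qquad \int g^2=\sum_{\lambda\in\Lambda}|Q\cap(Q+\lambda)|=|Q|\sum_{\lambda\in\Lambda}\Psi(\lambda).$$

The domain has volume $1/\sigma$, so the Cauchy–Schwarz inequality yields $\sum_\Lambda\Psi\ge\sigma|Q|=\sigma MD\ell$.

By (2) and the absence of resonance, the origin is the only point with $m=0$ and $\Psi>0$. It contributes $1$. Since $\Lambda=-\Lambda$ and $\Psi$ is even, the sums over $m\ge1$ and $m\le-1$ are equal. $\square$

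**Lemma 3.** *Let $|v|<1$ and $\ell\le1\le D$. A uniformly distributed heading is $(D,\ell)$-resonant for $v$ with probability at most $24D\ell$.*

**Proof.** Let $\varphi(\theta)$ be the argument of $\gamma(\theta)-v$. Since $|w|^2\le2\sigma$, we have $\varphi'=\sigma/|w|^2\ge1/2$. The map $\varphi$ has degree one, so the direction of $w$ has density at most $1/\pi$.

Resonance with $n$ requires $|n|\le2D+\ell\le3D$. It also requires the angle between $n$ and the line $\mathbb Rw$ to be at most $\pi\ell/(2|n|)$. This confines the direction of $w$ to two arcs of length $\pi\ell/|n|$, an event of probability at most $2\ell/|n|$.

The vectors $n$ and $-n$ give the same event, and there are $4j$ such pairs with $|n|_\infty=j$. The total probability is at most $\sum_{j\le3D}4j\cdot2\ell/j\le24D\ell$. $\square$

**Remark 1.** The effort spent on a formation will be proportional to $\Gamma=MD\ell$, and Lemma 2 guarantees a proportional return. The probability of resonance is at most $24\Gamma/M$. Increasing $M$ with $\Gamma$ fixed therefore makes failure as unlikely as we wish *without increasing the effort*.

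We will combine formations with independent headings. A related device, using several lattices so that no direction is resonant for all of them, appears in constructions of dense forests by Peres (see Bishop, 2011) and by Adiceam, Solomon, and Weiss (2022).

## 3. Convergence of the optimal detection exponent

We now state the main result. The symbol $\mathbf E$ denotes expectation over the random choice of a plan.

**Theorem 1.** *Suppose that Assumptions 1–2 hold, and let $\eta>0$. There is a constant $C$, depending on $\eta,k,p,\bar v,\bar u$, such that the following hold whenever $N$, $E$ and $1/(N\varepsilon)$ are all at least $C$.*

*(i) There is a random plan, constructed without reference to $p$, such that*

$$\mathbf E\,e^{-z(\omega)}\le e^{-(1-\eta)E}\qquad\text{for every }\omega\in\Omega .$$

*(ii) Every plan satisfies $J\ge e^{-(1+\eta)E}$.*

*Consequently,*

$$\frac{-\log J^*}{E}\longrightarrow1\qquad\text{as } N\to\infty,\quad E\to\infty,\quad N\varepsilon\to0 .$$

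**Proof.** For (i), it suffices to take $\eta<1/7$ and prove the bound with $7\eta$ in place of $\eta$.

*Step 1: exposure from one line of vehicles.* Choose a continuous $k_0$, supported in a disc $|y|\le R_0$, with $0\le k_0\le k$ and $\int k_0>(1-\eta)\kappa$. If $k_0(tw+\xi\gamma^\perp)\ne0$, then $|t|\le R_0/\sigma_0$, and both $|t|$ and $|\xi|$ are at most $R=3R_0/\sigma_0$.

As $\theta$ and $v$ vary, the functions $\xi\mapsto\sigma\int k_0(tw+\xi\gamma^\perp)\,dt$ are equicontinuous and supported in $[-R,R]$. Each has integral $\int k_0$. Their Riemann sums converge uniformly, so there is an $h>0$ such that

$$\sum_{j\in\mathbb Z}\int_{\mathbb R}k_0\big(tw+(\xi-jh)\gamma^\perp\big)\,dt\ \ge\ \frac{(1-\eta)\kappa}{\sigma h} \tag{4}$$

for all $\theta$, all $|v|\le\bar v$ and all $\xi\in\mathbb R$.

*Step 2: parameters.* Put $A=210/\eta$. Choose $\Gamma$ so large that

$$\sigma_0\Gamma\ge\frac1\eta,\qquad E_1:=\frac{\kappa A\Gamma}{2h}\ge\frac1\eta .$$

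Then choose an integer $M\ge24\Gamma e^{E_1}$. None of these numbers depends on $N$, $\varepsilon$ or $T$. Define

$$d=\frac{(1+\eta)^3E_1}{\kappa\varepsilon N},\qquad D=\frac{Md}{\eta},\qquad \ell=\frac{\Gamma}{MD}.$$

Thus $D$ is a constant multiple of $1/(N\varepsilon)$, and $\ell$ is a constant multiple of $N\varepsilon$. If $N$ and $1/(N\varepsilon)$ are large enough, then

$$\ell\le1,\qquad AM\tau\le D,\qquad Mh\varepsilon\le\eta\ell,\qquad AMR\varepsilon\Big(\frac1D+\frac1\ell\Big)\le1. \tag{5}$$

*Step 3: staffing a formation.* A formation with central time $t_0$ and heading $\theta$ has the moving *stations*

$$t\gamma+\frac nm+jh\varepsilon\,\gamma^\perp,\qquad 1\le m<M,\quad n\in\{0,\dots,m-1\}^2,\quad j\in\mathbb Z,\quad |j|h\varepsilon\le\frac{2\ell}m .$$

While $|t-t_0|\le2D/m$, the station $(m,n,j)$ is occupied by

$$\big\lfloor A\,\Psi\big(m,\ m(t-t_0),\ mjh\varepsilon\big)\big\rfloor+2 \tag{6}$$

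vehicles. This number is nonincreasing in $|t-t_0|$. It is therefore realized by finitely many legs whose intervals are nested and centered at $t_0$.

Consider a point $(m,s,\xi)\in\Lambda$ with $m\ge1$ and $\Psi(m,s,\xi)>0$, arising from $(m,n)\in\mathbb Z^3$. By (3), at time $t_0+s/m+\varepsilon t'$ the displacement of the target from the corresponding lift of the $j$th station is

$$\varepsilon\Big(t'w+\Big(\frac{\xi}{m\varepsilon}-jh\Big)\gamma^\perp\Big).$$

The profile $k_0$ contributes only if $|t'|\le R$ and $|\xi/(m\varepsilon)-jh|\le R$. For such $t'$ and $j$, the last two arguments of $\Psi$ in (6) differ from $s$ and $\xi$ by at most $MR\varepsilon$. By the last inequality in (5), the station exists at that time and holds at least $A\Psi(m,s,\xi)$ vehicles. By (4), this crossing adds at least

$$A\,\Psi(m,s,\xi)\,\frac{(1-\eta)\kappa}{\sigma h}$$

to the exposure.

Different lattice points involve different legs or different terms of the sum defining $r_\varepsilon$, so their contributions add. If $\theta$ is not $(D,\ell)$-resonant for $v$, Lemma 2 shows that the formation contributes at least

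$$\frac{(1-\eta)\kappa A}{2h}\Big(\Gamma-\frac1\sigma\Big)\ \ge\ (1-\eta)^2E_1. \tag{7}$$

*Step 4: scheduling.* Use formations with central times $t_i=2D+\tau+(i-1)d$ for $i=1,\dots,q$, where $q$ is the largest index with $t_q\le T-2D$. All legs then lie in $[\tau,T]$. By (1), for large $E$,

$$q\ \ge\ \frac{T-5D}{d}=\frac{E}{(1+\eta)^3E_1}-\frac{5M}{\eta}\ \ge\ \frac{E}{(1+\eta)^4E_1}. \tag{8}$$

Fix an instant $t$ and a station $(m,n,j)$ of formation $i$. The number of its extended intervals that contain $t$ is its largest occupancy during $[t,t+\tau]$. By (5), this is at most

$$A\,\Psi\big(m,m(t-t_i),mjh\varepsilon\big)+3,$$

and it is zero unless $|t-t_i|\le3D/m$.

Both $D/(md)$ and $\ell/(mh\varepsilon)$ are at least $1/\eta$. Hence at most $7D/(md)$ indices $i$ and $5\ell/(mh\varepsilon)$ indices $j$ are involved. Comparison with an integral also gives

$$\sum_i\chi\Big(\frac{m(t-t_i)}D\Big)\le(1+\eta)\frac{D}{md},\qquad \sum_j\chi\Big(\frac{mjh\varepsilon}{\ell}\Big)\le(1+\eta)\frac{\ell}{mh\varepsilon}.$$

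There are $m^2$ values of $n$. The total number of extended intervals containing $t$ is therefore at most

$$\frac{D\ell}{dh\varepsilon}\sum_{m=1}^{M-1}\Big[(1+\eta)^2A\,\chi\Big(\frac mM\Big)+105\Big]\ \le\ \frac{\Gamma\big[(1+\eta)^2A+210\big]}{2dh\varepsilon}\ \le\ \frac{(1+\eta)^3E_1}{\kappa\varepsilon d}=N .$$

By Lemma 1, the fleet can fly all the formations, whatever their headings.

*Step 5: random headings.* Choose the $q$ headings independently and uniformly. For a fixed target, the resonance events are independent. By Lemma 3, each has probability at most $24\Gamma/M\le e^{-E_1}$. Motion between legs only adds exposure. Using (7), then $\log2\le\eta E_1$, and then (8), we obtain

$$\mathbf E\,e^{-z(\omega)}\le\Big(2e^{-(1-\eta)^2E_1}\Big)^q\le e^{-(1-3\eta)E_1q}\le e^{-(1-7\eta)E}.$$

This proves (i).

*Step 6: the lower bound.* Choose a box $O=O_a\times O_v\subset\Omega$ on which $p\ge p_0>0$, where $O_v$ is a square of side $\nu$. If $\omega$ is uniform on $O$, the density of $a+tv$ on the torus is at most

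$$\min\big\{|O_a|^{-1},\ (1+1/(\nu t))^2\big\}.$$

The average of this bound over $[0,T]$ tends to $1$ as $T=E/(\kappa N\varepsilon)\to\infty$. Hence, for large $T$, the average of $z$ over $O$ is at most $(1+\eta/2)E$ for every plan. Jensen's inequality gives

$$J\ge p_0|O|\,e^{-(1+\eta/2)E},$$

and (ii) follows for large $E$.

Finally, integrating the estimate in Step 5 against $p$ shows that some fixed choice of headings has $J\le e^{-(1-7\eta)E}$. Together with (ii), this proves the limit. $\square$

**Example 1.** Let $k$ be supported in the unit disc, and consider uncoordinated search: take any $N$ tracks and translate them by independent uniform vectors. The $\varepsilon$-neighborhood of a curve of length $s$ has area at most $2\varepsilon s+\pi\varepsilon^2$, and relative speeds are at most $2$. A given vehicle thus comes within range of a given target with probability at most $4\varepsilon T+\pi\varepsilon^2$. If $T\to\infty$ and $\varepsilon T\to0$, then

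$$\mathbf E J\ \ge\ (1-4\varepsilon T-\pi\varepsilon^2)^N=\exp\big(-(4+o(1))\varepsilon NT\big),$$

regardless of the strength of the sensor. This regime is compatible with that of Theorem 1, which gives

$$J^*=\exp\big(-(\kappa+o(1))\varepsilon NT\big).$$

Multiplying $k$ by a constant multiplies the optimal exponent by that constant, while the uncoordinated exponent stays below the same bound. Thus no fixed multiple of the sweep width bounds the performance of a coordinated fleet.

**Remark 2.** Part (i) holds for each target separately. It therefore also applies to an adversary who knows how the plan is generated and chooses $(a,v)$ without seeing the headings. The integer $M$ is exponential in $E_1$, so the fleet sizes required by this proof are very large.

## 4. The relaxation gap at finite exposure

Theorem 1 identifies the exponents of Problem S and of its convex relaxation. One may ask whether a sufficiently large sparse fleet can also approach the relaxed value $e^{-E}$ when $E$ is fixed. That would require nearly all targets to receive nearly the same exposure. The next theorem rules this out.

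**Theorem 2.** *Suppose that Assumptions 1–2 hold and that $p$ does not depend on $a$. For every $E>0$ there is a $\zeta>0$ such that*

$$J^*\ge e^{-E}+\zeta$$

*for all $N,\varepsilon,T$ with $\kappa\varepsilon NT=E$ and $N\varepsilon\le\zeta$.*

Target positions at well-separated times are nearly pairwise independent, which forces $z$ to have positive variance. That alone is insufficient, because the variance could come from a negligible set of targets. We exclude this possibility by a Calderón–Zygmund stopping argument. Its use here is in the spirit of higher integrability results for nonnegative Jacobians (Müller, 1990).

**Proof.** Fix a plan. Choose a square of velocities of side $\nu$ on which $p\ge p_0>0$. Since $T=E/(\kappa N\varepsilon)$, we may assume that $T$ is large and $\varepsilon$ is small. In this proof $C$ denotes absolute constants.

Put $V=Tv$ and $L=\lfloor\nu T\rfloor$. Let $O=[0,1]^2\times O'$, where $O'$ is a square of side $L$ inside the rescaled velocity square. Write $\langle\cdot\rangle$ for the average over $(a,V)\in O$. After rescaling time,

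$$z(a,V)=\int_0^1\rho_t(a+tV)\,dt,\qquad \rho_t(y)=T\sum_ir_\varepsilon\big(y-x_i(Tt)\big),\qquad \int_{\mathbb T^2}\rho_t=E .$$

Let $\delta=\langle|z-E|\rangle$ and $\psi(x)=e^{-x}-1+x$. The function $\psi$ is convex and increasing on $[0,\infty)$, and $\psi(x)\ge\psi(|x|)\ge0$. Since $z$ has mean $E$ under $p$,

$$J-e^{-E}=e^{-E}\int_\Omega\psi(z-E)\,p\,d\omega\ \ge\ e^{-E}p_0\,(L/T)^2\,\psi(\delta). \tag{9}$$

It suffices to bound $\delta$ from below, uniformly over plans.

Divide $[0,1]$ into $K\ge3$ equal intervals, and let $z_j$ be the exposure acquired in the $j$th. Put

$$B=\sum_{|i-j|\ge2}z_iz_j\ \le\ z^2-\sum_jz_j^2. \tag{10}$$

*Step 1: a lower bound for $\langle B\rangle$.* Let $L\ge K$ and $|t-t'|\ge1/K$. The pair $(a+tV,\,a+t'V)$ has density at least $(1-K/L)^2$ on $\mathbb T^2\times\mathbb T^2$. At most $3K$ pairs $(i,j)$ are omitted from $B$. Hence

$$\langle B\rangle\ge E^2\Big(1-\frac3K-\frac{2K}L\Big). \tag{11}$$

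*Step 2: targets with large exposure.* Tile $O$ by unit cubes and subdivide them dyadically. For a dyadic cube $Q=Q_a\times Q_V$ of side $r$, let $Q^*=3Q_a\times Q_V$, where $3Q_a$ is the concentric square of side $3r$. We regard $z$ as periodic in $a$.

Let $\pi_t(a,V)=a+tV$. For $V\in Q_V$, the set $3Q_a+tV$ contains $\pi_tQ$. Therefore

$$\int_{\pi_tQ}\rho_t\ \le\ r^{-2}\int_{Q^*}\rho_t\circ\pi_t .$$

The linear map $(\pi_t,\pi_{t'})$ of $\mathbb R^4$ has Jacobian $|t-t'|^2$, which is at least $K^{-2}$ for the times occurring in $B$. Changing variables and integrating over $t$ and $t'$ gives

$$\int_QB\ \le\ K^2r^{-4}\Big(\int_{Q^*}z\Big)^2. \tag{12}$$

For a unit cube, the average of $z$ over $Q^*$ is exactly $E$. Let $U$ be the union of the maximal dyadic cubes for which this average exceeds $2E$. For each such cube, comparison with its parent shows that the average is at most $32E$. Thus (12) gives $\int_QB\le CK^2E^2|Q|$.

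On each of the corresponding sets $Q^*$, the average of $|z-E|$ exceeds $E$. We apply the Hardy–Littlewood inequality

$$|\{\mathcal Mf>\lambda\}|\le C\|f\|_1/\lambda,$$

where $\mathcal M$ is the maximal operator over cubes in $\mathbb R^4$ (Stein, 1970, Chapter I). Take $f=|z-E|$ on $[-1,2]^2\times O'$ and $f=0$ elsewhere, with $\lambda=E/9$. This gives $\langle1_U\rangle\le C\delta/E$. Consequently,

$$\langle B1_U\rangle\le CK^2E\delta,\qquad \langle z1_U\rangle\le C\delta. \tag{13}$$

Outside $U$ we have $z\le2E$, because $z$ is continuous. Hence

$$\langle z^21_{O\setminus U}\rangle\le E^2+3E\delta. \tag{14}$$

*Step 3: exposure arrives in jumps.* Choose $y_0$, $\varrho>0$ and $k_1>0$ such that $k\ge k_1$ on the disc $|y-y_0|\le2\varrho$. Define $z_j'$ in the same way as $z_j$, with $k$ replaced by $k_1$ times the indicator of $|y-y_0|\le\varrho$. Then

$$z_j'\le z_j,\qquad \Big\langle\sum_jz_j'\Big\rangle=\beta E,\qquad \beta=\frac{k_1\pi\varrho^2}{\kappa}.$$

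If $z_j'>0$, the displacement of the target from some vehicle, divided by $\varepsilon$, visits the smaller disc during the $j$th interval. Relative speeds are at most $2$. Provided $T/K\ge\varrho\varepsilon$, the displacement stays in the larger disc for at least $\varrho\varepsilon/2$ units of the original time within that interval. Thus $z_j\ge b:=k_1\varrho/2$.

It follows that $z_j^2\ge bz_j'$ everywhere on $O$. By (13),

$$\Big\langle1_{O\setminus U}\sum_jz_j^2\Big\rangle\ge b(\beta E-C\delta). \tag{15}$$

Combining (10), (11) and (13)–(15) yields

$$b\beta E-E^2\Big(\frac3K+\frac{2K}L\Big)\ \le\ \big(3E+Cb+CK^2E\big)\,\delta .$$

Fix $K\ge\max\{3,12E/(b\beta)\}$. For small $N\varepsilon$ we have $L\ge\max\{K,8KE/(b\beta)\}$, and the left side is then at least $b\beta E/2$. So $\delta$ has a positive lower bound depending only on $E$ and $k$. The theorem follows from (9). $\square$

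## 5. Application to definite-range sensors

We now replace Assumption 2 by the definite-range law: the target is detected as soon as its distance from some vehicle is at most $\varepsilon$. The natural measure of effort is the *coverage*

$$c=2\varepsilon NT .$$

Koopman's formula gives an exponent proportional to $c$. Formally $\kappa=\infty$ for this sensor, so Theorem 1 suggests that the optimal exponent grows faster. We make this quantitative with simpler formations.

We also keep account of the total *track length* flown. For this purpose only, a vehicle may stop while it is neither on a leg nor in transit to one. Throughout this section $\Gamma=2/\sigma_0$.

**Lemma 4.** *Let $M\ge2$ and $q\ge1$ be integers, and suppose that $12M^3\le N\le1/(\tau\varepsilon)$. Put*

$$\ell=\frac{N\varepsilon}{12M^2},\qquad D=\frac{12\Gamma M}{N\varepsilon}.$$

*For any headings $\theta_1,\dots,\theta_q$, there is a plan with coverage $24\Gamma(q+2M)$ and track length at most $9\Gamma q/\varepsilon$ that detects every target $(a,v)\in\Omega$ for which some $\theta_i$ is not $(D,\ell)$-resonant.*

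**Proof.** Let $d=D/M=12\Gamma/(N\varepsilon)$, so that $d\ge\tau$. Formation $i$ has heading $\theta_i$ and central time $t_i=\tau+D+(i-1)d$. For $1\le m<M$, and while $|t-t_i|\le D/m$, place one vehicle at each station

$$t\gamma+\frac nm+j\varepsilon\,\gamma^\perp,\qquad n\in\{0,\dots,m-1\}^2,\quad j\in\mathbb Z,\quad |j|\le\frac{\ell}{m\varepsilon}.$$

Suppose that $\theta_i$ is not resonant. Since $\sigma MD\ell=\sigma\Gamma\ge2$, Lemma 2 provides a lattice point with $1\le m<M$, $|s|<D$ and $|\xi|<\ell$. Round $\xi/(m\varepsilon)$ toward zero to obtain $j$. By (3), the target passes within $\varepsilon$ of an occupied station.

It remains to count. Because $\ell\ge M\varepsilon$, level $m$ has at most $3m\ell/\varepsilon$ stations. Each extended interval at this level has length at most $3D/m$. One formation therefore uses track length at most $9MD\ell/\varepsilon=9\Gamma/\varepsilon$.

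A given instant lies in the level-$m$ extended intervals of at most $3M/m+1\le4M/m$ formations. In total it lies in at most $12M^2\ell/\varepsilon=N$ extended intervals. All legs lie in $[\tau,(q+2M)d]$, so Lemma 1 applies with $T=(q+2M)d$. This horizon has the stated coverage. $\square$

**Theorem 3.** *Let $\bar v<1$. There is a constant $C=C(\bar v)$ such that, if $C\le N\le1/(\tau\varepsilon)$ and $c\ge C$, some random plan with coverage $c$ misses each target in $\Omega$ with probability at most*

$$\min(N,c)^{-c/C}.$$

*For every prior distribution on $\Omega$, some deterministic plan has non-detection probability at most this number.*

**Proof.** Let $\mu=\min(N,c)$, $M=\lfloor\mu^{1/4}\rfloor$ and $q=\lfloor c/(24\Gamma)\rfloor-2M$. For large $\mu$,

$$12M^3\le N,\qquad q\ge\frac{c}{48\Gamma},\qquad \frac{24\Gamma}{M}\le\mu^{-1/5}.$$

Apply Lemma 4 with independent uniform headings. Here $\ell\le1\le D$ and $D\ell=\Gamma/M$. By Lemma 3, all the headings are resonant for a given target with probability at most $\mu^{-q/5}\le\mu^{-c/(240\Gamma)}$. Averaging over the prior gives the last assertion. $\square$

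Once $c\ge N$, the bound reads $\exp(-2C^{-1}\varepsilon T\,N\log N)$. Up to a constant factor, $N$ coordinated vehicles thus achieve at least the decay rate that Koopman's formula assigns to $N\log N$ vehicles.

Because resonance depends only on the velocity, a finite set of headings can also remove the possibility of failure altogether.

**Theorem 4.** *Let $\bar v<1$. There is a constant $C=C(\bar v)$ with the following property. If $C\le\mu\le N\le1/(\tau\varepsilon)$ and*

$$H=\frac{\log(1/\varepsilon)}{\log\mu},$$

*then some deterministic plan detects every target in $\Omega$, using track length at most $CH/\varepsilon$ and coverage at most $C(H+\mu^{1/4})$.*

*In particular, fix $0<\alpha<1$ and let $\varepsilon^{-\alpha}\le N\le1/(\tau\varepsilon)$. If no deadline is imposed, the least track length that guarantees detection is of order $1/\varepsilon$ as $\varepsilon\to0$.*

**Proof.** Take $M=\lfloor\mu^{1/4}\rfloor$, with $D$ and $\ell$ as in Lemma 4. For large $\mu$ we have $12M^3\le N$, $N\ge36\Gamma$ and $48\Gamma/M\le\mu^{-1/5}$.

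Choose an $(\ell/D)$-net in the disc $|v|\le\bar v$ with at most $(3D/\ell)^2$ points. Since

$$\frac{3D}{\ell}=\frac{432\,\Gamma M^3}{(N\varepsilon)^2}\le\frac{36\Gamma}{N\varepsilon^2}\le\varepsilon^{-2},$$

the net has at most $\varepsilon^{-4}$ points.

A heading that is $(D,\ell)$-resonant for $v$ is $(D,2\ell)$-resonant for the nearest point of the net. Since $2\ell\le1$, Lemma 3 bounds the probability of the latter event by $\mu^{-1/5}$.

Take $q=\lfloor20H\rfloor+1$ independent uniform headings. The probability that all of them are $(D,2\ell)$-resonant for some common net point is at most $\varepsilon^{-4}\mu^{-q/5}<1$. Hence there are headings such that every $|v|\le\bar v$ has a non-resonant one. Since $H\ge1$, we have $q\le21H$, and Lemma 4 gives both bounds.

For the last assertion, take $\mu=N$, so that $H\le1/\alpha$. Conversely, detecting every stationary target requires the $\varepsilon$-neighborhoods of the tracks to cover the torus. If their total length is $S$, then $2\varepsilon S+N\pi\varepsilon^2\ge1$. Therefore $S\ge(1-\pi\varepsilon)/(2\varepsilon)$. $\square$

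**Remark 3.** If $\log(1/\varepsilon)\le N\le1/(\tau\varepsilon)$, the choice $\mu=\log(1/\varepsilon)$ guarantees detection at coverage

$$O\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$

Koopman's formula and a union bound over targets would suggest coverage of order $\log(1/\varepsilon)$.

**Remark 4.** Replacing each coordinate by its distance to the nearest integer folds $\mathbb T^2$ onto a square. This map does not increase distances, and every specularly reflected path in the square is the image of a straight path. The plans of Theorems 3 and 4 therefore also serve against a target confined to a square by reflection, for vehicles that are constrained only in speed.

## 6. Conclusions

For a target with unknown position and constant velocity on a flat torus, a large sparse fleet of faster Dubins vehicles attains the detection exponent of infinitely divisible effort. The relevant property of the sensor is its integrated detection rate, which can be far larger than its sweep width. At fixed exposure and with a uniformly distributed initial position, the relaxed value itself is not attainable. For definite-range sensors, the exponent per vehicle over long horizons grows at least logarithmically with the size of the fleet. With $\varepsilon^{-\alpha}$ vehicles and no deadline, an unknown velocity raises the track length needed for certain detection by only a constant factor.

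We have not determined the optimal exponent for a bounded fleet. Nor have we proved a lower bound matching Theorem 3, or one matching Theorem 4 for fleets smaller than every power of $1/\varepsilon$. The construction rests on the linear identity (2), and it is open whether comparable plans exist for accelerating targets or in general regions.
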